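# Real-Time Versus Clairvoyant Battery Capacity Requirements: A Square-Root Threshold for Linear Microgrids With I.I.D. States

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much more storage does real-time energy management need than an operator who knows the future? This paper studies the question for networks with $N$ lossless batteries, whose per-slot dispatch is a linear program driven by i.i.d. states, and in which small charges and discharges are always feasible. Capacity is measured in slots at full power. A learning-aided scheme is developed that comes within $\epsilon$ of the long-run cost of a clairvoyant with any given capacities $B^i$, using capacities $\mathcal O(L^{3/2}B^i+L^2\sqrt N)$. Here $L$ is logarithmic in $1/\epsilon$ and the problem parameters. The scheme needs no prior statistics and no condition on the dual function. It never violates a constraint, and its learning time and per-slot computation are polynomial. The exponent of the term $\sqrt N$ is optimal: for $10\sqrt{\ln N}\le B\le\sqrt N$, there are microgrids obeying DC power flow in which every causal policy needs capacity $\Omega(B^{2/3}N^{1/6}/\sqrt{\ln N})$ to approach a clairvoyant with capacity $B$. Foresight thus saves at most a polylogarithmic factor of storage above duration $\sqrt N$, and can save a polynomial factor below it.**

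***Index Terms*—Energy management, microgrids, energy storage, statistical learning, price of causality.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $T,\ t$ | Number and index of slots. |
| $N,\ i$ | Number and index of batteries. |
| $m$ | Number of dispatch variables per slot. |
| $s_t,\ \mathbf x_t$ | State and dispatch at slot $t$. |
| $\mathbf b_t,\ \mathbf q_t$ | Battery charges and levels at slot $t$. |
| $\mathbf B,\ \mathbf C$ | Clairvoyant and real-time capacities. |
| $\Phi^*(\mathbf B)$ | Long-run clairvoyant cost. |
| $\gamma$ | Fraction of the rate limit that is always available. |
| $n,\ L,\ \kappa,\ \mu$ | Cycle half-length, logarithmic factor, stride, and stepsize. |

## I. INTRODUCTION

Batteries let a microgrid move renewable energy to the times when it is needed. They are also expensive, so an energy management scheme should be judged by the storage it requires as well as by its operating cost.

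Lyapunov optimization, or stochastic dual gradient iteration, attains a cost gap $\mathcal O(\epsilon)$ with capacity $\mathcal O(1/\epsilon)$ [2]–[4]. Statistical learning can reduce this requirement. Queues of size $\mathcal O(\log^2(1/\epsilon))$ suffice when the dual function is locally polyhedral [5]. For smooth and strongly concave dual functions, Li, Chen, Wang, and Giannakis [1], building on [6], reported capacity $\mathcal O(\log^2(1/\epsilon)/\sqrt\epsilon)$ for their online learning-aided management (OLAM) scheme. These rates hide constants that depend on the network and its statistics. They do not say how far a scheme is from the least storage that a given microgrid needs.

Such comparisons are available in special settings. These include one queue with a strictly convex cost [7], one Brownian buffer [8], and regular grids [9]. For one storage unit trading at i.i.d. prices of known distribution, averaging simulated hindsight values gives near-optimal regret for several classes of distributions [10]. The extra resources that causality demands were named the *price of causality* in [11], which treats demand signals ranging over a polytope. Table I summarizes the closest works.

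**TABLE I. RELATED GUARANTEES**

| Reference | System | Dual condition | Benchmark |
|---|---|---|---|
| [2]–[4] | Queues, batteries | None | Unlimited storage |
| [5] | Queueing network | Locally polyhedral | Unlimited storage |
| [1], [6] | Microgrid, queueing network | Smooth, strongly concave | Unlimited storage |
| [10] | One storage unit | Shape of the price law | Clairvoyant |
| This work | Linear network | None | Clairvoyant with any capacities |

The present paper compares a learning-aided scheme directly with a clairvoyant, battery by battery. Where OLAM learns one Lagrange multiplier, the proposed hindsight-learning-aided management (HLAM) learns how the hindsight-optimal dispatch responds to imbalances in other slots. For i.i.d. states and linear dispatch, under assumptions (as1)–(as3) below, the contributions are as follows.

c1) HLAM matches the clairvoyant cost at capacities $B^i$, up to $\epsilon$, with capacities $\mathcal O(L^{3/2}B^i+L^2\sqrt N)$. Line, generator, and rate limits are not relaxed (Theorem 1).

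c2) The exponent of $\sqrt N$ cannot be lowered, even with known statistics and unlimited computation. For shorter durations, foresight can be worth a polynomial factor of storage (Theorem 2).

c3) One sampled linear program sites and sizes the batteries. The result can be operated in real time with the overhead in c1) (Corollary 1).

Several earlier ideas are used. The dispatch modifies an affine decision rule [12], obtained by a first-order projection in the manner of Hájek [13]. Its feasibility rests on a variant of the level-one inequality [14, Ch. 5]. Its residual noise is controlled by a fractional form of the self-balancing walk of Alweiss, Liu, and Sawhney [15], analyzed by a moment generating function recursion as in [16].

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. Superscripts index vector entries, and vector inequalities are entrywise. The constants $c_0,c_1,\ldots$ are positive and absolute, as are those hidden by $\mathcal O(\cdot)$ and $\Omega(\cdot)$ in the results of this paper.

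## II. SYSTEM MODELING

### A. Modeling Preliminaries

Under the DC flow model, generation $\mathbf g_t$, trades $\mathbf p_t$, renewables $\mathbf r_t$, demands $\mathbf d_t$, line flows $\mathbf f_t$, and phases $\boldsymbol\theta_t$ satisfy

$$\mathbf g_t+\mathbf p_t+\mathbf r_t+\mathbf A\mathbf f_t=\mathbf d_t+\mathbf b_t,\qquad \mathbf f_t=\mathbf D\mathbf A^\top\boldsymbol\theta_t. \tag{1}$$

Here $\mathbf A$ is the incidence matrix, $\mathbf D$ holds the susceptances, and $\mathbf b_t$ is padded with zeros at buses without storage. Flows, generation, trades, and charges obey box limits.

Eliminating the phases and adding slack variables gives a special case of the model studied here:

$$\mathbf x_t\in\mathcal X(s_t):=\{\mathbf x\in\mathbb R^m:\ \mathbf x\ge\mathbf 0,\ \mathbf F(s_t)\mathbf x=\mathbf h(s_t)\}, \tag{2a}$$

$$\mathbf q_{t+1}=\mathbf q_t+\mathbf b_t,\qquad \mathbf b_t=\mathbf G(s_t)\mathbf x_t\in\mathbb R^N. \tag{2b}$$

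The cost of slot $t$ is $\mathbf c(s_t)^\top\mathbf x_t$.

Separable convex piecewise-linear costs fit this form after each variable is split into segments. Separable convex Lipschitz costs, such as the quadratic costs tested in [1], fit it up to an additive error that is inversely proportional to the number of segments per variable. Linearized AC models are also covered. Ramping constraints are not, since only the batteries may couple different slots.

The following assumptions are used throughout.

**(as1)** The states $s_t$ are i.i.d. with an unknown law. The maps $\mathbf F,\mathbf h,\mathbf G,\mathbf c$ are known and measurable, and $s_t$ is observed before $\mathbf x_t$ is chosen.

**(as2)** Each $\mathcal X(s)$ is bounded. On it, $0\le\mathbf c(s)^\top\mathbf x\le1$ and $\|\mathbf G(s)\mathbf x\|_\infty\le1$.

**(as3)** For a known $\gamma\in(0,1]$ and every $s$, each $\mathbf b$ with $\|\mathbf b\|_\infty\le\gamma$ equals $\mathbf G(s)\mathbf x$ for some $\mathbf x\in\mathcal X(s)$.

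Assumption (as2) fixes the units. Each battery is measured in units of its own rate limit, so its capacity is a duration in slots. Assumption (as3) holds, for example, when battery buses can trade with the main grid as in [1]. It allows the batteries to idle in any slot.

### B. Problem Statement

Let $J_T(\mathbf B)$ be the expected minimum total cost over $T$ slots subject to (2) and $\mathbf 0\le\mathbf q_t\le\mathbf B$ for $t\le T+1$. The minimum is taken with all states known and with a free initial level. Splitting a schedule in two shows that $J_T$ is superadditive in $T$. Hence

$$\Phi^*(\mathbf B):=\lim_{T\to\infty}J_T(\mathbf B)/T=\sup_T J_T(\mathbf B)/T. \tag{3}$$

No policy with capacities $\mathbf B$ has a lower long-run expected cost. Given $\mathbf B\ge\mathbf 0$ and $\epsilon\in(0,1)$, the task is to attain $\Phi^*(\mathbf B)+\epsilon$ causally, with capacities $\mathbf C$ as close to $\mathbf B$ as possible.

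## III. HINDSIGHT DISPATCH AND ITS SENSITIVITIES

### A. Problem Reformulation

Set

$$n=\left\lceil\frac{c_0mN(1+\|\mathbf B\|_\infty)}{\gamma\epsilon}\right\rceil,\quad L=\lceil c_1\ln n\rceil,\quad \kappa=(64L)^2,\quad \mu=\frac1{\kappa NL}. \tag{4}$$

The constant $c_1\ge2$ is fixed in Appendix D. Then $c_0$ is taken large enough that $n\ge10^4L^3$ whenever $n\ge c_0$.

A *cycle* is a family $\omega=(\omega_\tau)$ of i.i.d. states indexed modulo $2n+1$. Its hindsight program is

$$\min\ \sum_\tau\mathbf c(\omega_\tau)^\top\mathbf x_\tau\quad\text{s.t.}\quad \mathbf x_\tau\in\mathcal X(\omega_\tau),\ \ \mathbf q_{\tau+1}=\mathbf q_\tau+\mathbf G(\omega_\tau)\mathbf x_\tau,\ \ \mathbf 0\le\mathbf q_\tau\le\mathbf B. \tag{5}$$

Let $(\mathbf x^\star_\tau,\mathbf q^\star_\tau)_\tau$ be its optimal solution of least norm, and put $\mathbf b_\tau^\star=\mathbf q^\star_{\tau+1}-\mathbf q^\star_\tau$. This solution is unique, so it commutes with rotations of the cycle. Its law, jointly with $\omega$, is therefore rotation invariant. In particular $\mathbb E\mathbf b_0^\star=\mathbf 0$.

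*Lemma 1:* The cost $\Phi^\circ(\mathbf B):=\mathbb E[\mathbf c(\omega_0)^\top\mathbf x_0^\star]$ satisfies $|\Phi^\circ(\mathbf B)-\Phi^*(\mathbf B)|\le\epsilon/2$. The same holds, with the same $n$, for all smaller capacities.

*Proof:* See Appendix A. ∎

### B. Sensitivities

Write $\omega|s$ for the cycle with $\omega_0$ replaced by $s$. Define the nominal dispatch, its charge, and the covariance of that charge by

$$\bar{\mathbf x}(s)=\mathbb E\,\mathbf x_0^\star(\omega|s),\qquad \mathbf z(s)=\mathbf G(s)\bar{\mathbf x}(s),\qquad \boldsymbol\Sigma=\mathbb E[\mathbf z\mathbf z^\top]. \tag{6}$$

Then $\mathbb E\mathbf z=\mathbf 0$, $\|\mathbf z\|^2\le N$, and the eigenvalues of $\mu\boldsymbol\Sigma$ lie in $[0,1/\kappa]$.

The nominal dispatch is causal and has the right cost, but it drives the batteries along a random walk. The clairvoyant's corrections are summarized, for $1\le\ell\le n$, by

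$$\mathbf K_\ell(s)=\mathbb E\big[\mathbf x_0^\star(\omega|s)\,(\mathbf z(\omega_\ell)+\mathbf z(\omega_{-\ell}))^\top\big],\qquad \mathbf U_\ell=\mathbb E[\mathbf G(s)\mathbf K_\ell(s)]. \tag{7}$$

The matrix $\mathbf K_\ell$ adds the response to a future imbalance and the response to a past one. HLAM applies both responses to the past.

*Lemma 2:* Let $\mathbf R_\tau=\mathbb E[\mathbf q_0^\star\mathbf z(\omega_\tau)^\top]$ and $\mathbf Q_\ell=\mathbf R_{-\ell-1}-\mathbf R_\ell$. Then

$$\mathbf Q_0=\boldsymbol\Sigma,\qquad \mathbf Q_n=\mathbf 0,\qquad \mathbf U_\ell=\mathbf Q_\ell-\mathbf Q_{\ell-1}. \tag{8}$$

*Proof:* See Appendix A. ∎

Thus $\boldsymbol\Sigma+\sum_\ell\mathbf U_\ell=\mathbf 0$, so the mean responses eventually cancel an imbalance exactly. The part outstanding at lag $\ell$ is expressed through the clairvoyant's bounded battery level.

## IV. LEARNING-AIDED ENERGY MANAGEMENT

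### A. Learning the Sensitivities

Let $M=\lceil e^{2L}\rceil$. HLAM records $2M$ cycles of observed states. It defines $\hat{\mathbf x}(s)$ as the average of $\mathbf x_0^\star(\omega|s)$ over the first $M$ cycles, and sets $\hat{\mathbf z}(s)=\mathbf G(s)\hat{\mathbf x}(s)$. With $\hat{\mathbb E}$ denoting the average over the other $M$ cycles, it defines

$$\begin{aligned}
\hat{\boldsymbol\Sigma}&=\hat{\mathbb E}\big[\hat{\mathbf z}(\omega_0)\hat{\mathbf z}(\omega_0)^\top\big],\\
\hat{\mathbf K}_\ell(s)&=\hat{\mathbb E}\big[(\mathbf x_0^\star(\omega|s)-\hat{\mathbf x}(s))(\hat{\mathbf z}(\omega_\ell)+\hat{\mathbf z}(\omega_{-\ell}))^\top\big],\\
\hat{\mathbf U}_\ell&=\hat{\mathbb E}\big[\mathbf b_0^\star(\omega)(\hat{\mathbf z}(\omega_\ell)+\hat{\mathbf z}(\omega_{-\ell}))^\top\big].
\end{aligned} \tag{9}$$

Functions of $s$ are evaluated only at observed states, so the state space may be infinite.

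Let $W_j(s)$ be the maximum of $x^j$ over $\mathcal X(s)$. Let $\mathbf x^{\rm c}(s)$ be the average of the $m$ corresponding least-norm maximizers. Its $j$th entry is at least $W_j(s)/m$.

### B. HLAM Algorithm

Operation proceeds in epochs of $n^3$ slots, with time restarted in each epoch. Starting from $\hat{\mathbf w}_t=\hat{\mathbf e}_t=\mathbf 0$ for $t\le0$, HLAM computes

$$\hat{\mathbf w}_t=(\mathbf I-\mu\hat{\boldsymbol\Sigma})\hat{\mathbf w}_{t-2}+\hat{\mathbf z}(s_t), \tag{10a}$$

$$\hat{\mathbf y}_t=\mu\sum_{\ell=1}^n\hat{\mathbf K}_\ell(s_t)\hat{\mathbf w}_{t-1-2\kappa\ell},\qquad \hat{\mathbf u}_t=\mu\sum_{\ell=1}^n\hat{\mathbf U}_\ell\hat{\mathbf w}_{t-1-2\kappa\ell}, \tag{10b}$$

$$\hat{\mathbf v}_t=\mathbf G(s_t)\hat{\mathbf y}_t,\quad \hat\eta_t=-\frac{\hat{\mathbf v}_t^\top\hat{\mathbf e}_{t-2}}{4N},\quad \hat{\mathbf e}_t=\hat{\mathbf e}_{t-2}+(1+\hat\eta_t)\hat{\mathbf v}_t-\hat{\mathbf u}_t. \tag{10c}$$

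It then proposes the dispatch

$$\mathbf x_t=(1-n^{-3})\big[\hat{\mathbf x}(s_t)+(1+\hat\eta_t)\hat{\mathbf y}_t\big]+n^{-3}\mathbf x^{\rm c}(s_t). \tag{11}$$

> **Algorithm 1** HLAM
>
> **Learn:** Idle the batteries for $2M(2n+1)$ slots and record the states.
>
> **Repeat:**
>
> 1. *Reset.* Bring the levels to $\mathbf C/2$ by $n^2$ equal charges.
> 2. *Manage.* For $t=1,\ldots,n^3$, observe $s_t$ and compute (10)–(11). Implement $\mathbf x_t$ if it is nonnegative and keeps the levels in $[\mathbf 0,\mathbf C]$. Otherwise, idle the batteries for the rest of the epoch, including this slot.

*Remark 1:* The register $\hat{\mathbf w}_t$ holds recent imbalances and releases them slowly. The correction $\hat{\mathbf y}_t$ replays the clairvoyant's response on a slower clock, which makes it small enough to be feasible. Its charge depends on $s_t$ and is correct only in conditional mean. The gain $1+\hat\eta_t$ keeps the resulting errors from accumulating. Even slots respond only to odd slots, and conversely, which supplies the independence needed for this last step.

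## V. OPTIMALITY AND STABILITY OF HLAM

Define the exact counterpart of (10a) by $\mathbf w_t=\mathbf 0$ for $t\le0$ and

$$\mathbf w_t=\boldsymbol\Lambda\mathbf w_{t-2}+\mathbf z(s_t),\qquad \boldsymbol\Lambda=\mathbf I-\mu\boldsymbol\Sigma. \tag{12}$$

The first lemma bounds the replayed response of a nonnegative quantity *relative to its own mean*, up to an exponentially small term. This is why congested lines and saturated generators need no extra margin.

*Lemma 3:* Let $\xi_0,\ldots,\xi_{n-1}$ be i.i.d. states, and let $Y\in[0,W]$ be a random variable on the same probability space. Put $\mathbf k_\ell=\mathbb E[Y\mathbf z(\xi_\ell)]$. For every integer $t$, with probability at least $1-2e^{-L}$,

$$\Big|\mu\sum_{\ell=0}^{n-1}\mathbf k_\ell^\top\mathbf w_{t-2\kappa\ell}\Big|\le\frac14\min\Big\{\mathbb EY+We^{-L},\ \frac W{\sqrt L}\Big\}. \tag{13}$$

*Proof:* See Appendix B. ∎

*Lemma 4:* Let $\mathbf v_1,\mathbf v_2,\ldots\in\mathbb R^N$ be independent, with $\|\mathbf v_k\|^2\le N/L$. Starting from $\mathbf e_0=\mathbf 0$, put

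$$\eta_k=-\mathbf v_k^\top\mathbf e_{k-1}/(4N),\qquad \mathbf e_k=\mathbf e_{k-1}+(1+\eta_k)\mathbf v_k-\mathbb E\mathbf v_k.$$

Then $\mathbb E\mathbf e_k=\mathbf 0$. Each of the events $|e_k^i|>4\sqrt{NL}$ and $|\eta_k|>1$ has probability at most $2e^{-L}$.

*Proof:* See Appendix C. ∎

These lemmas lead to the main guarantee.

**Theorem 1:** Assume (as1)–(as3). Let $\mathbf B\ge\mathbf 0$ and $\epsilon\in(0,1)$, take $n$ and $L$ from (4), and install the capacities

$$C^i=10^4\big(L^{3/2}B^i+L^2\sqrt N\big),\qquad i=1,\ldots,N. \tag{14}$$

From any initial level in $[\mathbf 0,\mathbf C]$, HLAM satisfies (2) and $\mathbf 0\le\mathbf q_t\le\mathbf C$ in every slot. For every horizon $T$, counting learning and resets,

$$\frac1T\sum_{t=1}^T\mathbb E[\mathbf c(s_t)^\top\mathbf x_t]\le\Phi^*(\mathbf B)+\epsilon+\frac{n^{\mathcal O(1)}}T. \tag{15}$$

Each slot requires $n^{\mathcal O(1)}$ arithmetic operations and $n^{\mathcal O(1)}$ linear or convex quadratic programs with $n^{\mathcal O(1)}$ variables.

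*Proof:* See Appendix D. ∎

If every $B^i\ge\sqrt N$, then $\mathbf C\le\mathcal O(L^2)\mathbf B$. In this range, every cost-capacity tradeoff achieved by any policy, causal or clairvoyant, is achieved by HLAM up to this factor and the error $\epsilon$. The numbers of buses, lines, and generators enter (14) only through $L$.

The benchmark capacities can themselves be chosen from data.

*Corollary 1:* Assume (as1)–(as3). Fix installation prices $\boldsymbol\pi\ge\mathbf 0$, an integer $D\ge1$, and a target cost $\Phi$. Suppose some policy, possibly clairvoyant, attains $\Phi$ with unknown capacities $\mathbf B\le D\mathbf 1$. Then one sampled linear program yields, with probability at least $1-\epsilon$, capacities $\hat{\mathbf B}\le D\mathbf 1$ with

$$\boldsymbol\pi^\top\hat{\mathbf B}\le\boldsymbol\pi^\top(\mathbf B+2\cdot\mathbf 1),\qquad \Phi^*(\hat{\mathbf B})\le\Phi+2\epsilon.$$

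Its numbers of samples and variables are polynomial in $m,N,D,1/\gamma,1/\epsilon$. On this event, HLAM with benchmark $\hat{\mathbf B}$ and capacities (14) has long-run cost at most $\Phi+3\epsilon$.

*Proof:* See Appendix E. ∎

## VI. A WORST-CASE MICROGRID

The term $\sqrt N$ in (14) reflects a limitation of all causal policies.

**Theorem 2:** For every sufficiently large $N$ and every $B$ with $10\sqrt{\ln N}\le B\le\sqrt N$, there is an islanded microgrid of the form (1) with the following properties.

1. It has $N$ batteries and linear generation costs, and only its net loads are random. It satisfies (as1)–(as3) with $m,1/\gamma\le N^{\mathcal O(1)}$.
2. The clairvoyant cost satisfies $\Phi^*(B\mathbf 1)\le1/4$.
3. Every causal policy whose capacities are all at most
$$c_2\,B^{2/3}N^{1/6}/\sqrt{\ln N} \tag{16}$$
has long-run expected cost at least $1/2$. This includes randomized policies that know the state distribution.

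*Proof:* See Appendix F. ∎

In this microgrid, removing an old imbalance from one bank of batteries disturbs a second bank. The disturbance is antisymmetric in the old and the current state. A clairvoyant lets two slots serve each other, so their disturbances cancel. A causal operator can serve only the past. Serving it slowly fills the first bank, while serving it quickly fills the second.

Take $B=N^\rho$ with fixed $0<\rho<1/2$, and $\epsilon=1/8$. Then $L=\mathcal O(\ln N)$, while (16) exceeds $B$ by a factor $N^{(1-2\rho)/6-o(1)}$. Hence $\sqrt N$ in (14) cannot be replaced by $N^\rho$, whatever fixed powers of $L$ are allowed.

*Remark 2:* The theorems locate the threshold, but they do not determine the exact worst-case capacity ratio below it. For $B$ in the range of Theorem 2, that ratio lies between $(\sqrt N/B)^{1/3}$ and $\sqrt N/B$, up to powers of $L$. The constants and polynomial exponents in Theorem 1 are large, and no claim of practical efficiency is made for Algorithm 1 as stated.

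## VII. CONCLUSION

Real-time and clairvoyant storage requirements were compared for linear networks with lossless batteries and i.i.d. states, under (as1)–(as3). Learning the sensitivities of hindsight dispatch replaces foresight at the price of a polylogarithmic factor and a reserve of about $\sqrt N$ slots per battery. The exponent of that reserve is optimal already under DC power flow. Open questions include the exact ratio for short batteries, the best logarithmic factors, correlated states, and ramping constraints.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

Let $k=\lceil(1+\|\mathbf B\|_\infty)/\gamma\rceil\le\epsilon n$. By (as3), any two levels in $[\mathbf 0,\mathbf B]$ can be joined along a segment in $k$ slots, at total cost at most $k$.

Take an optimal schedule for $2n+1-k$ slots and close it into a cycle in this way. By (3), this gives $\Phi^\circ\le\Phi^*+k/(2n+1)$. Conversely, solve (5) on successive blocks, separated by $k$ transition slots. This gives $\Phi^*\le\Phi^\circ+k/(2n+1)$. Both arguments apply to smaller capacities, and Lemma 1 follows.

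Rotation invariance gives

$$\mathbb E[\mathbf b_0^\star\mathbf z(\omega_\tau)^\top]=\mathbb E[(\mathbf q_1^\star-\mathbf q_0^\star)\mathbf z(\omega_\tau)^\top]=\mathbf R_{\tau-1}-\mathbf R_\tau.$$

For $\tau=0$, the left side is $\boldsymbol\Sigma$, since $\mathbb E[\mathbf b_0^\star\mid\omega_0]=\mathbf z(\omega_0)$. Adding the cases $\tau=\pm\ell$ gives $\mathbf U_\ell=\mathbf Q_\ell-\mathbf Q_{\ell-1}$. Finally, $-n-1\equiv n$ modulo $2n+1$, so $\mathbf Q_n=\mathbf 0$.

## APPENDIX B
## PROOF OF LEMMA 3

Let $S$ be a sum of independent centered terms, each bounded in magnitude by $J$, with total variance at most $V$. Bernstein's inequality gives $\mathbb P(|S|>\sqrt{2Vr}+Jr)\le2e^{-r}$. If $J\le\sqrt{V/L}$, it follows that

$$\mathbb P\big(|S|>3r\sqrt{V/L}\big)\le2e^{-r}\qquad\text{for all }r\ge L. \tag{17}$$

*Step 1: A bound on the coefficients.* Call a deterministic sequence $(\mathbf g_\ell)_{0\le\ell<n}$ *admissible* if

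$$\sum_\ell\mathbf g_\ell^\top\boldsymbol\Sigma\mathbf g_\ell\le2/\kappa,\qquad \max_\ell\|\mathbf g_\ell\|^2\le\mu.$$

Let $\Gamma$ be the supremum of $\sum_\ell\mathbf k_\ell^\top\mathbf g_\ell$ over admissible sequences. This sum equals $\mathbb E[YS]$, where $S=\sum_\ell\mathbf g_\ell^\top\mathbf z(\xi_\ell)$.

The variance of $S$ is at most $V=2/\kappa$, so $\mathbb E[YS]\le W\sqrt{2/\kappa}$. Its terms are bounded by $\sqrt{\mu N}=(\kappa L)^{-1/2}$, so (17) applies. With $\beta=3\sqrt{2L/\kappa}$,

$$\mathbb E[YS]\le\beta\,\mathbb EY+W\,\mathbb E(|S|-\beta)_+\le\beta\,\mathbb EY+\frac{W\beta}L\int_L^\infty2e^{-r}dr.$$

Since $L\ge2$, we obtain

$$\Gamma\le\min\big\{W\sqrt{2/\kappa},\ \beta(\mathbb EY+We^{-L})\big\}. \tag{18}$$

By (12), the sum in (13) equals

$$Z=\sum_{j\ge0:\ t-2j\ge1}\mathbf a_j^\top\mathbf z(s_{t-2j}),\qquad \mathbf a_j=\mu\sum_{\ell:\ \kappa\ell\le j}\boldsymbol\Lambda^{j-\kappa\ell}\mathbf k_\ell.$$

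Work in an orthonormal eigenbasis of $\mu\boldsymbol\Sigma$. Every positive eigenvalue $p$ satisfies $p\le1/\kappa$, and hence

$$p\sum_{r\ge0}(1-p)^{\kappa r}\le\frac p{1-e^{-p\kappa}}\le\frac2\kappa. \tag{19}$$

*Step 2: The variance of $Z$.* Take vectors $\boldsymbol\phi_j$, indexed like the terms of $Z$, with $\sum_j\|\boldsymbol\phi_j\|^2\le1$. Then

$$\sum_j\mathbf a_j^\top\boldsymbol\Sigma^{1/2}\boldsymbol\phi_j=\sum_\ell\mathbf k_\ell^\top\mathbf g_\ell,\qquad \mathbf g_\ell=\mu\sum_{j\ge\kappa\ell}\boldsymbol\Lambda^{j-\kappa\ell}\boldsymbol\Sigma^{1/2}\boldsymbol\phi_j.$$

Coordinatewise Cauchy–Schwarz and $p\sum_{r\ge0}(1-p)^{2r}\le1$ give $\|\mathbf g_\ell\|^2\le\mu$.

In each coordinate, the map from $(\boldsymbol\phi_j)$ to $(\boldsymbol\Sigma^{1/2}\mathbf g_\ell)$ has entries $p(1-p)^{j-\kappa\ell}1\{j\ge\kappa\ell\}$. Its row sums are at most $1$, and its column sums are at most $2/\kappa$ by (19). By the Schur test, its squared norm is at most $2/\kappa$.

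Thus $(\mathbf g_\ell)$ is admissible. Maximizing over $(\boldsymbol\phi_j)$ gives $\operatorname{Var}Z=\sum_j\mathbf a_j^\top\boldsymbol\Sigma\mathbf a_j\le\Gamma^2$.

*Step 3: The terms of $Z$.* Fix $j$ and a unit vector $\boldsymbol\phi$. The sequence $\mathbf g_\ell=\sqrt\mu\,\boldsymbol\Lambda^{j-\kappa\ell}\boldsymbol\phi\,1\{\kappa\ell\le j\}$ is admissible by (19). Therefore $\|\mathbf a_j\|\le\sqrt\mu\,\Gamma$, and every term of $Z$ is bounded by $\sqrt{\mu N}\,\Gamma\le\Gamma/\sqrt L$.

By (17), $|Z|\le3\sqrt L\,\Gamma$ with probability at least $1-2e^{-L}$. Substituting (18) and $\sqrt\kappa=64L$ proves (13), because $9\sqrt2/64<1/4$.

## APPENDIX C
## PROOF OF LEMMA 4

Independence gives $\mathbb E\mathbf e_k=(\mathbf I-\mathbb E[\mathbf v_k\mathbf v_k^\top]/(4N))\mathbb E\mathbf e_{k-1}=\mathbf 0$. We show by induction that

$$\mathbb E\exp(\boldsymbol\lambda^\top\mathbf e_k)\le\exp(4N\|\boldsymbol\lambda\|^2)\qquad\text{whenever }\|\boldsymbol\lambda\|\le\tfrac12\sqrt{L/N}. \tag{20}$$

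Put $X=\boldsymbol\lambda^\top\mathbf v_k$ and $\boldsymbol\lambda'=\boldsymbol\lambda-X\mathbf v_k/(4N)$. Then $|X|\le1/2$, and

$$\boldsymbol\lambda^\top\mathbf e_k=\boldsymbol\lambda'^\top\mathbf e_{k-1}+X-\mathbb EX,\qquad 4N\|\boldsymbol\lambda'\|^2\le4N\|\boldsymbol\lambda\|^2-X^2.$$

Condition on $\mathbf v_k$ and apply the induction hypothesis to $\boldsymbol\lambda'$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,

$$\mathbb Ee^{\boldsymbol\lambda^\top\mathbf e_k}\le e^{4N\|\boldsymbol\lambda\|^2-\mathbb EX}\,\mathbb Ee^{X-X^2}\le e^{4N\|\boldsymbol\lambda\|^2}.$$

This proves (20). Markov's inequality at the largest permitted $\|\boldsymbol\lambda\|$ gives

$$\mathbb P(|\boldsymbol\phi^\top\mathbf e_k|>4\sqrt{NL})\le2e^{-L}$$

for every unit vector $\boldsymbol\phi$. Coordinate vectors give the first tail bound. For the second, apply this inequality to $\mathbf e_{k-1}$ in the independent direction of $\mathbf v_k$, and use $\|\mathbf v_k\|\le\sqrt{N/L}$.

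## APPENDIX D
## PROOF OF THEOREM 1

By (4) and (14), $C^i/2\le\gamma n^2$, so resets are feasible. The columns of $\hat{\mathbf K}_\ell(s)$ lie in the null space of $\mathbf F(s)$. Every proposal (11) therefore satisfies the equalities in (2a), and the test in Algorithm 1 enforces the other constraints. The computational claim follows from $M=n^{\mathcal O(1)}$.

It remains to bound the cost in one epoch, whose states are independent of the training data. In Steps 1–4, exponents written $\mathcal O(1)$ do not depend on $c_0$ or $c_1$. Call a quantity *negligible* if it is at most $n^{\mathcal O(1)}e^{-L/2}$. Call an event *likely* if its complement has negligible probability. An intersection of $n^{\mathcal O(1)}$ likely events is likely. We fix $c_1$ so large that all negligible quantities below are at most $n^{-5}$.

*Step 1: An ideal process.* Define $\mathbf y_t$ and $\mathbf u_t$ by (10b) without hats. Let $\mathcal F_t$ be generated by all states of the epoch whose parity is opposite to that of $t$. Then $\mathbf u_t=\mathbb E[\mathbf G(s_t)\mathbf y_t\mid\mathcal F_t]$. Put

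$$\mathbf v_t=\mathbf G(s_t)\mathbf y_t\,1\{\|\mathbf G(s_t)\mathbf y_t\|_\infty\le L^{-1/2}\},\qquad \bar{\mathbf v}_t=\mathbb E[\mathbf v_t\mid\mathcal F_t].$$

With $\mathbf e_t=\mathbf 0$ for $t\le0$, define

$$\eta_t=-\frac{\mathbf v_t^\top\mathbf e_{t-2}}{4N},\qquad \mathbf e_t=\mathbf e_{t-2}+(1+\eta_t)\mathbf v_t-\bar{\mathbf v}_t,\qquad \tilde{\mathbf x}_t=\bar{\mathbf x}(s_t)+(1+\eta_t)\mathbf y_t.$$

The homogeneous parts of the recursions are contractions. Hence $\|\mathbf w_t\|\le t\sqrt N$ and $\|\mathbf e_t\|\le2t\sqrt N$ always hold. By (as2), all ideal costs and charges are then bounded by $n^{\mathcal O(1)}$.

Given $\mathcal F_t$, the vectors $\mathbf v_t,\mathbf v_{t-2},\ldots$ are independent, so Lemma 4 applies to each parity. In particular $\mathbb E[\eta_t\mid\mathcal F_t,s_t]=0$, while $\mathbf y_t$ is determined by $\mathcal F_t$ and $s_t$. Also $\mathbb E[\mathbf y_t\mid s_t]=\mathbf 0$. Therefore

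$$\mathbb E[\mathbf c(s_t)^\top\tilde{\mathbf x}_t]=\Phi^\circ(\mathbf B). \tag{21}$$

By Lemma 4, it is likely that $|\eta_t|\le1$ and $\|\mathbf e_t\|_\infty\le4\sqrt{NL}$ throughout the epoch.

*Step 2: Dispatch constraints.* Condition on $s_t=s$. By (7), $y_t^j$ is the sum of two expressions of the form (13). They have $Y=(\mathbf x_0^\star(\omega|s))^j$, $W=W_j(s)$, $\xi_\ell=\omega_{\pm(\ell+1)}$, and time index $t-1-2\kappa$. It is thus likely that, for all $t$ and $j$,

$$|y_t^j|\le\tfrac12\big(\bar x^j(s_t)+W_j(s_t)e^{-L}\big),\qquad\text{and hence}\qquad \tilde x_t^j\ge-W_j(s_t)e^{-L}. \tag{22}$$

Next take $Y=1+(\mathbf b_0^\star(\omega|s))^i\in[0,2]$. The added constant does not change $\mathbf k_\ell$, because $\mathbb E\mathbf z=\mathbf 0$. Lemma 3 shows that $\mathbf v_t=\mathbf G(s_t)\mathbf y_t$ except with probability $4Ne^{-L}$.

It follows that $\mathbb E\|\bar{\mathbf v}_t-\mathbf u_t\|\le n^{\mathcal O(1)}e^{-L}$. By Markov's inequality, it is likely that no truncation occurs and that every $\|\bar{\mathbf v}_t-\mathbf u_t\|$ is negligible.

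*Step 3: Battery levels.* Let $\mathbf S_t=\sum_{k\le t}\mathbf w_k$. Summing (12) gives

$$\sum_{k=1}^t\mathbf z(s_k)=\mathbf w_t+\boldsymbol\Lambda\mathbf w_{t-1}+\mu\boldsymbol\Sigma\mathbf S_{t-1}.$$

By Lemma 2, $\sum_{k=1}^t\mathbf u_k=\mu\sum_{\ell=1}^n(\mathbf Q_\ell-\mathbf Q_{\ell-1})\mathbf S_{t-1-2\kappa\ell}$. Add the two identities and sum by parts, using $\mathbf Q_0=\boldsymbol\Sigma$ and $\mathbf Q_n=\mathbf 0$. This yields

$$\sum_{k=1}^t(\mathbf z(s_k)+\mathbf u_k)=\mathbf w_t+\boldsymbol\Lambda\mathbf w_{t-1}+\sum_{r=1}^{2\kappa}\Big[\mu\sum_{\ell=0}^{n-1}\mathbf Q_\ell\mathbf w_{t-r-2\kappa\ell}\Big]. \tag{23}$$

Entry $i$ of each bracket is a difference of two expressions of the form (13). They have $Y=(\mathbf q_0^\star)^i\in[0,B^i]$, with $\xi_\ell=\omega_{-\ell-1}$ and $\xi_\ell=\omega_\ell$, respectively. It is therefore likely that the brackets contribute at most $\kappa B^i/\sqrt L=4096L^{3/2}B^i$ in total.

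The vectors $\mathbf w_t$ and $\boldsymbol\Lambda\mathbf w_{t-1}$ have covariance at most $\sum_{j\ge0}\boldsymbol\Lambda^{2j}\boldsymbol\Sigma\preceq\mathbf I/\mu$. Their independent summands have norm at most $\sqrt N$. By (17), it is likely that all their entries are bounded by $3\sqrt{L/\mu}=192L^2\sqrt N$.

On the event of Step 2, the cumulative ideal charge equals (23) plus $\mathbf e_t+\mathbf e_{t-1}$, up to a negligible error. Hence it is likely that, for all $t$ and $i$,

$$\Big|\sum_{k=1}^t(\mathbf G(s_k)\tilde{\mathbf x}_k)^i\Big|\le4096L^{3/2}B^i+400L^2\sqrt N. \tag{24}$$

*Step 4: Learning errors.* At state $s$, call the following linear forms *observables*: the cost, the $N$ charges, and the ratios $x^j/W_j(s)$ with $W_j(s)>0$. Each is bounded by $1$ on $\mathcal X(s)$. Coordinates with $W_j(s)=0$ vanish in all dispatch vectors considered here.

By the variance bound for a sample mean, each observable of $\hat{\mathbf x}(s)-\bar{\mathbf x}(s)$ has mean absolute value at most $M^{-1/2}$, uniformly in $s$. The two training batches are independent. Replacing $\hat{\mathbf x},\hat{\mathbf z}$ by $\bar{\mathbf x},\mathbf z$ in (9) therefore costs $\mathcal O(M^{-1/2})$ in mean absolute value, and leaves unbiased averages of bounded i.i.d. terms.

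Thus each entry of $\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ and $\hat{\mathbf U}_\ell-\mathbf U_\ell$, and each observable of each column of $\hat{\mathbf K}_\ell(s)-\mathbf K_\ell(s)$, has mean absolute value $\mathcal O(e^{-L})$. One epoch uses $n^{\mathcal O(1)}$ such quantities. By Markov's inequality, it is likely that all of them are negligible.

Work on the intersection $\mathcal E$ of the likely events found so far. Since $\|\mathbf I-\mu\hat{\boldsymbol\Sigma}\|\le1$, subtracting (12) from (10a) shows that $\|\hat{\mathbf w}_t-\mathbf w_t\|$ is negligible. So are the observables of $\hat{\mathbf y}_t-\mathbf y_t$, and the norms of $\hat{\mathbf v}_t-\mathbf v_t$ and $\hat{\mathbf u}_t-\bar{\mathbf v}_t$. Finally,

$$\hat{\mathbf e}_t-\mathbf e_t=\Big(\mathbf I-\frac{\hat{\mathbf v}_t\hat{\mathbf v}_t^\top}{4N}\Big)(\hat{\mathbf e}_{t-2}-\mathbf e_{t-2})+\frac{\mathbf v_t\mathbf v_t^\top-\hat{\mathbf v}_t\hat{\mathbf v}_t^\top}{4N}\mathbf e_{t-2}+(\hat{\mathbf v}_t-\mathbf v_t)-(\hat{\mathbf u}_t-\bar{\mathbf v}_t).$$

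The first matrix is a contraction because $\|\hat{\mathbf v}_t\|^2\le4N$, and the other terms are negligible. Hence $\|\hat{\mathbf e}_t-\mathbf e_t\|$ and $|\hat\eta_t-\eta_t|$ are negligible. The bracket in (11) thus differs negligibly from $\tilde{\mathbf x}_t$ in every observable.

*Step 5: Conclusion.* On $\mathcal E$, (22) gives

$$x_t^j\ge W_j(s_t)\,(n^{-3}/m-n^{-5})\ge0.$$

The term $n^{-3}\mathbf x^{\rm c}$ moves each battery by at most $1$ over the epoch. Together with (24), this keeps battery $i$ within $C^i/2$ of its starting level $C^i/2$. No proposal is therefore rejected on $\mathcal E$.

Off $\mathcal E$, actual costs lie in $[0,1]$ and ideal costs obey the bound of Step 1, so both contribute negligibly to expectations. By (21) and Lemma 1, each managed slot has expected cost at most $\Phi^*(\mathbf B)+\epsilon/2+2n^{-3}$.

Among the first $T$ slots, learning and resets occupy at most $2M(2n+1)+n^2+T/n$. Since $2n^{-3}+1/n\le\epsilon/2$, (15) follows.

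## APPENDIX E
## PROOF OF COROLLARY 1

Compute $n$ from (4) with $\|\mathbf B\|_\infty$ replaced by $D$. Let $\hat\Phi(\cdot)$ be the average per-slot value of (5) over $\mathcal O(\epsilon^{-2}[N\ln(D+1)+\ln(2/\epsilon)])$ independent cycles. By Hoeffding's inequality, with probability at least $1-\epsilon$, we have $|\hat\Phi-\Phi^\circ|\le\epsilon/2$ on $\{0,\ldots,D\}^N$. Lemma 1 then gives $|\hat\Phi-\Phi^*|\le\epsilon$ on this grid.

Minimize $\boldsymbol\pi^\top\mathbf B'$ over $\mathbf 0\le\mathbf B'\le D\mathbf 1$ subject to $\hat\Phi(\mathbf B')\le\Phi+\epsilon$. This is a linear program in $\mathbf B'$ and the sampled schedules. All these costs are nonincreasing in the capacities, so $\lceil\mathbf B\rceil$ is feasible. Rounding the solution upward gives $\hat{\mathbf B}$ with both stated properties. Theorem 1 gives the last claim.

## APPENDIX F
## PROOF OF THEOREM 2

We use rate limits equal to $3$. Dividing all charges by $3$ restores (as2), preserves the clairvoyant bound, and changes only $c_2$.

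*Step 1: Sign vectors.* Let $k$ be the power of two in $(c_3N/2,c_3N]$, where $c_3<1/2$ is small. For distinct $j,j'\in\{1,\ldots,k\}$, there are vectors $\mathbf J_{jj'}=-\mathbf J_{j'j}\in\{\pm1\}^{N-k}$ such that

$$\Big\|\sum_{j'\ne j}u^{j'}\mathbf J_{jj'}\Big\|^2\ge\frac N8\sum_{j'\ne j}(u^{j'})^2\qquad\text{for all }j,\mathbf u, \tag{25}$$

$$\frac1k\sum_j\max_{j'\ne j}|\mathbf q^\top\mathbf J_{jj'}|\le c_4\|\mathbf q\|_\infty\sqrt{N\ln N}\qquad\text{for all }\mathbf q. \tag{26}$$

To see this, choose all entries for $j<j'$ as independent fair signs. An $N'\times k'$ matrix of such signs has least singular value at least $\sqrt{N'}-c\sqrt{k'}-r$ with probability at least $1-2e^{-r^2/c}$, for an absolute $c$ [17, Th. 5.39]. For small $c_3$, a union bound over $j$ gives (25) with probability tending to $1$.

By convexity, it suffices to check (26) for sign vectors $\mathbf q$. Fix such a vector, together with an index $j'(j)$ and a sign for each $j$. There are at most $2^N(2k)^k\le e^{2N\ln N}$ choices.

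Each unordered pair occurs at most twice in $\sum_j\pm\mathbf q^\top\mathbf J_{jj'(j)}$. This is therefore a sum of independent signs whose squared coefficients total at most $2kN$. By Hoeffding's inequality, it exceeds $N\sqrt{12k\ln N}$ with probability at most $e^{-3N\ln N}$. A union bound and $k>c_3N/2$ prove (26).

*Step 2: The dispatch problem.* Let $\nu$ be the largest power of two not exceeding $B^2/(96\ln N)$. For large $N$, we have $1\le\nu\le k/16$. Divide the *types* $1,\ldots,k$ into $\nu$ equal groups. Let $\mathbf H$ be a $k\times k$ Hadamard matrix, so its entries are $\pm1$ and $\mathbf H^\top\mathbf H=k\mathbf I$.

The state $(j,\sigma)$ is uniform on $\{1,\ldots,k\}\times\{\pm1\}$. The operator chooses:

- a number $\alpha\in[0,1]$;
- a vector $\mathbf u\in\mathbb R^k$ with $\|\mathbf u\|_1\le1$, supported on the types other than $j$ in the group of $j$;
- a vector $\boldsymbol\zeta\in\mathbb R^N$ with $\|\boldsymbol\zeta\|_\infty\le N^{-3}$.

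The cost is $1-\alpha$. With $\boldsymbol\delta_j$ the $j$th coordinate vector, the charge is

$$\mathbf b=\begin{bmatrix}\mathbf H(\alpha\sigma\boldsymbol\delta_j-\mathbf u)\\[2pt] \sigma\sum_{j'\ne j}u^{j'}\mathbf J_{jj'}\end{bmatrix}+\boldsymbol\zeta. \tag{27}$$

Thus $\|\mathbf b\|_\infty\le3$. After rescaling, (as3) holds with $\gamma=N^{-3}/3$.

*Step 3: Realization by DC power flow.* Give each of the $2k$ states its own nonnegative copy of $(\alpha,\mathbf u^+,\mathbf u^-)$ with the appropriate support, where $\mathbf u=\mathbf u^+-\mathbf u^-$. Bound both $\alpha$ and $\mathbf 1^\top(\mathbf u^++\mathbf u^-)$ by the indicator that this state is the current one. The result is a system of linear inequalities in $N^{\mathcal O(1)}$ variables $\theta_l\in[-1,1]$. Only its right-hand sides are random, and $\alpha$ and $\mathbf b-\boldsymbol\zeta$ are fixed linear forms.

Represent each variable by the phase of a bus, joined to a reference bus of phase $0$ by a line of unit susceptance and unit limit. Give these buses and the reference zero-cost generators and constant loads. Make them large enough that the power balances at these buses impose no restriction.

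A *test bus* is joined to variable buses by lines with susceptances $a_l\ge0$ and nonbinding limits. It is also joined to the reference by a line of unit susceptance and limit $\varrho/(1+\sum_la_l)$, where $\varrho>0$. If its net consumption is $d$, power balance makes its phase

$$\frac{\sum_la_l\theta_l-d}{1+\sum_la_l}.$$

Its line limit therefore says exactly that $|\sum_la_l\theta_l-d|\le\varrho$.

For large $\varrho$, the load $d=h-\varrho$ enforces $\sum_la_l\theta_l\le h$, and $d=h+\varrho$ enforces the reverse inequality. Two test buses can thus impose $\theta_l+\theta_l'=0$ on an additional variable bus. This makes negative coefficients available, so the whole system can be imposed. Negative net loads represent renewable supply.

For each battery, use a test bus with $d=b^i$, $\varrho=N^{-3}$, and the linear form for $b^i-\zeta^i$. For the cost, use a test bus for the form $\alpha$ with large $\varrho$, load $1+\varrho$, and a unit-price generator $g\in[0,1]$. It enforces $g\ge1-\alpha$. This realizes Step 2 with $N^{\mathcal O(1)}$ buses and lines.

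*Step 4: The clairvoyant.* Use blocks of $16\nu$ slots, starting at the levels $(B/2)\mathbf 1$, and take $\boldsymbol\zeta=\mathbf 0$. Within a block, pair successive slots whose types belong to the same group.

Consider a pair with states $(j,\sigma)$ and $(j',\sigma')$, where $j\ne j'$. Choose $\alpha=1$ in both slots. Choose $\mathbf u=\sigma'\boldsymbol\delta_{j'}$ in the first and $\mathbf u=\sigma\boldsymbol\delta_j$ in the second. By antisymmetry, the two charges in (27) cancel. In all remaining slots, idle at cost $1$.

At most $\nu$ pairs are open at any time. Given the types, each battery's displacement is a sum of at most $\nu$ independent centered terms in $[-2,2]$. It exceeds $B/2$ in magnitude with probability at most $2e^{-B^2/(32\nu)}\le2N^{-3}$.

The schedule thus violates a battery limit somewhere in the block with probability at most $2/N$. In that case, idle for the whole block instead. At most $\nu$ slots are unpaired, and a pair has equal types with probability $\nu/k\le1/16$. The expected cost per slot is at most $1/16+1/16+2/N\le1/4$.

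*Step 5: Causal policies.* Let $C$ equal (16), so $1\le C=o(\sqrt k)$ for large $N$. Suppose a causal policy keeps all levels in $[0,C]$ and has average expected cost below $1/2$ for arbitrarily large horizons $T$. For those horizons, the time average of $\mathbb E\alpha_t^2$ is at least $1/4$. Let $U$ be the time average of $\mathbb E\|\mathbf u_t\|^2$.

Split the levels as $(\mathbf q_t',\mathbf q_t'')$ according to (27), and put $\mathbf a_t=\mathbf H^{-1}\mathbf q_t'$. Then $\|\mathbf a_t\|\le C$. By causality, the levels are independent of the current type $j_t$.

Hence $\mathbb E|a_t^{j_t}|\le C/\sqrt k$. Likewise, the restriction of $\mathbf a_t$ to the current group has mean squared norm at most $C^2/\nu$. Using $u_t^{j_t}=0$ and Cauchy–Schwarz,

$$\mathbb E\big[\|\mathbf a_{t+1}\|^2-\|\mathbf a_t\|^2\big]\ge\mathbb E\alpha_t^2-\frac{2C}{\sqrt k}-2C\sqrt{\frac{\mathbb E\|\mathbf u_t\|^2}\nu}-\frac{2(C+2)}{N^3}.$$

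Average over $t\le T$. The left side telescopes, so for large $N$ and then large $T$ we obtain $2C\sqrt{U/\nu}\ge1/5$. That is,

$$U\ge\nu/(100C^2). \tag{28}$$

For the second bank, (25), (26), $\|\mathbf u_t\|_1\le1$, and the same independence give

$$\mathbb E\big[\|\mathbf q''_{t+1}\|^2-\|\mathbf q''_t\|^2\big]\ge\frac N8\,\mathbb E\|\mathbf u_t\|^2-2c_4C\sqrt{N\ln N}-\frac{2(C+1)}{N^2}.$$

Averaging yields $U=\mathcal O(C\sqrt{\ln N/N})$. Combine this with (28) and $\nu\ge B^2/(192\ln N)$ to get

$$C^3\ge c_5B^2\sqrt N/(\ln N)^{3/2},$$

where $c_5$ does not depend on $c_2$. This contradicts (16) when $c_2^3<c_5$.
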